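\documentclass[12pt]{article}
\usepackage[a4paper,total={7in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\bS}{\mathbb S}
\newcommand{\cG}{\mathcal G}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\teta}{\widetilde\eta}
\newcommand{\Nmin}{N_{\min}}
\newcommand{\Nmax}{N_{\max}}

\title{When overdispersion makes the categorical approximate likelihood asymptotically exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The categorical approximate likelihood (CAL) makes partially observed individual-based epidemic models tractable by replacing the hidden force of infection with its filtering mean. Its published guarantee is consistency over a fixed horizon, in models without environmental noise. We show that such noise, which is added in practice to capture overdispersion, can make the CAL asymptotically exact. Consider $N$ individuals in a fixed number of comparable communities, followed for $T$ steps. If each community has its own noise of size $\sigma\le1$ and the force of infection stays away from zero, the squared Hellinger distance between the exact model and the model behind the CAL is $O(T/(N\sigma^2))$. The bound covers the joint law of all hidden states and data, needs neither mixing nor identifiability, and transfers to posterior distributions. It is sharp. For a class of homogeneous SIS models with random testing and all small $\sigma\ge0$, the squared distance between the laws of the data is of order $\min\{1,T/(1+N\sigma^2)\}$, so without noise the CAL is not exact. Finally, for models with positive transition probabilities and informative tests, we prove that the CAL inside a block particle filter estimates the exact likelihood of data from the model with vanishing relative error. This holds over the same horizons, at a cost polynomial in $N$, $T$ and the number of communities.
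\end{abstract}

\section{Introduction}

An individual-based model (IBM) gives every member of a population its own disease state, covariates and test record. The states are hidden and are coupled through the force of infection, so the likelihood is a sum with exponentially many terms. \citet{CAL} introduced the categorical approximate likelihood (CAL), which runs one small filter per individual and drives all of them with the filtering mean of the force of infection. They proved that its maximizer is consistent as the population grows.

Consistency does not say that the CAL can stand in for the likelihood. Credible intervals, model comparisons and statements about who is infected all depend on more than the position of a maximum. In the experiments of \citet{CAL}, nominal $95\%$ intervals for two transmission parameters had coverage $0.83$ and $0.80$. The same authors found that their data were better described when the transmission rate was multiplied by random noise in each local authority. They handled this overdispersed model by placing the CAL inside a block particle filter. Their theory covers neither the noise nor the blocking.

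One might expect these two additions to make the approximation worse. We show that the noise removes its error. The CAL misjudges the force of infection by about $N^{-1/2}$. When $N$ individuals respond to that force directly, an error of this size is just detectable. When they respond to a noisy version of it, the error must be detected through a single draw of the noise per step, and this is much harder.

Our contributions are the following. \textbf{(1)} When smooth noise acts on every coordinate of the interaction, we bound the distance between the exact model and the model behind the CAL, for all $N$ and $T$ (Theorem~\ref{thm:main}). For multiplicative noise of size $\sigma$, a fixed number of comparable communities and a force of infection bounded below, the distance vanishes if $T=o(N\sigma^2)$. \textbf{(2)} We deduce that the CAL posterior for the parameters and all hidden paths is close to the exact posterior in total variation. This holds on average under any prior, and at a fixed true parameter under Gaussian noise and a prior mass condition (Theorem~\ref{thm:post}). \textbf{(3)} We prove a matching lower bound for a class of homogeneous SIS models, which includes the case of no noise (Theorem~\ref{thm:sharp}). \textbf{(4)} Under positivity and observability conditions, we show that the block algorithm of \citet{CAL} estimates the \emph{exact} likelihood with polynomially many particles, with no requirement that the communities be weakly coupled (Theorem~\ref{thm:alg}).

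Section~\ref{sec:model} defines the model and Section~\ref{sec:cal} recalls the CAL. Section~\ref{sec:results} states the theorems and outlines their proofs. Section~\ref{sec:examples} gives examples and Section~\ref{sec:disc} discusses limitations. Complete proofs are in the appendices.

\subsection{Motivating example}\label{sec:example}

\paragraph{Dynamics.} Take a Susceptible--Infective--Susceptible (SIS) epidemic in $B$ communities. Let $\eta_{b,t}$ be the infectious pressure on community $b$ at time $t$, a weighted prevalence over all communities. At step $t$ an infective $n$ recovers with probability $r_n$. A susceptible $n$ in community $b$ is infected with probability
\begin{equation}\label{eq:sis}
1-\exp(-s_n\,\xi_{b,t}\,\eta_{b,t-1}-\epsilon).
\end{equation}
Here $s_n$ is the susceptibility and $\epsilon$ is an external hazard. The overdispersion variables $\log\xi_{b,t}$ are independent Gaussians with standard deviation $\sigma$.

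\paragraph{Observations.} At each step each individual may be tested, and tests may give wrong results.

\paragraph{Inference challenges.} The likelihood integrates over $BT$ noise variables and sums over $2^{N(T+1)}$ hidden paths. The CAL removes the sum, and blocking splits the integral by community. We ask what is lost in these two steps.

\subsection{Related work}

The CAL, its reading as the exact likelihood of an approximate model, and Algorithm~\ref{alg} are due to \citet{CAL}. Nesting an approximate likelihood in a particle filter to handle overdispersion was proposed for compartmental models by \citet{PAL}, and \citet{Whitehouse} treats overdispersed observations. Environmental noise in transmission is standard in applied work \citep{Breto}. \citet{Ju} design particle filters that target the exact likelihood of IBMs.

Recent large-population results concern weaker notions of accuracy. \citet{Pein} obtain the detection rate of a changepoint test based on the Poisson approximate likelihood, for fixed $T$. \citet{Dutta} justify a product likelihood for a sample of fixed size by propagation of chaos. We know of no earlier result showing that an approximation of this kind has vanishing relative error for the records of an entire population.

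Comparing an interacting system with a decoupled one by computing a divergence under the decoupled law is a known route to propagation of chaos \citep{Lacker,Jabir}. There the divergence for the whole system is bounded but does not vanish. Our proof of Theorem~\ref{thm:main} applies this idea conditionally on the data and the environment.

For block particle filters, \citet{RvH} and \citet{NI} prove error bounds with a blocking term that does not decrease with the number of particles. The twisted filter of \citet{Ning} likewise estimates a blocked normalizing constant. \citet{CAL} ask whether large populations can justify such filters, and Theorem~\ref{thm:alg} does so for their community-level algorithm. Its proof combines the distinguished-particle construction of \citet{ADH} with the soft covering lemma of information theory \citep{Cuff}; see also \citet{CD}.

\section{Overdispersed individual-based model}\label{sec:model}

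\subsection{Notation}

Write $[N]=\{1,\dots,N\}$. For probability measures, $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$ and $H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$. We use that $\TV\le\sqrt2H$, that both distances decrease under marginalization, and that $\TV$ and $H^2$ are subadditive over products. All spaces are standard Borel. The positive constants $c$ and $C$ may change from line to line. The parameter $\theta$ is suppressed until it is needed.

\subsection{Model}\label{sec:def}

Individual $n\in[N]$ has state $x_{n,t}$ and observation $y_{n,t}$. The population vectors are $X_t$ and $Y_t$. Covariates are fixed and arbitrary, and enter through the index $n$.

\paragraph{Latent dynamics.} The initial states are independent with laws $p_{0,n}$. The interaction term is
\[
\eta_t=\frac1N\sum_{n\in[N]}d_n(x_{n,t}),
\]
where the $d_n$ are bounded maps into a separable Hilbert space. At step $t\ge1$ an \emph{environment} $F_t$ is drawn from a kernel $\kappa(\eta_{t-1})$. Individuals then move independently, with $x_{n,t}\sim K_n(F_t)(x_{n,t-1},\cdot)$.

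\paragraph{Observations.} Given the states, the $y_{n,t}$ are independent with densities $G_n(x_{n,t},\cdot)$. We write $\PP$ for the law of $(X_{0:T},F_{1:T},Y_{1:T})$ and $L(Y_{1:T})$ for the exact likelihood.

\subsection{Motivating example}\label{sec:comm}

A \emph{community model} splits $[N]$ into communities $\mathcal N_1,\dots,\mathcal N_B$ with sizes $N_b\in[\Nmin,\Nmax]$, and sets
\[
\bar h_{b,t}=\frac1{N_b}\sum_{n\in\mathcal N_b}h_n(x_{n,t}),\qquad
\eta_{b,t}=\epsilon_b+\sum_{b'}A_{bb'}\bar h_{b',t},\qquad
F_{b,t}=\xi_{b,t}\eta_{b,t-1}.
\]
The infectivities $h_n$, the contact matrix $A$ and the background terms $\epsilon_b$ are nonnegative. The $\log\xi_{b,t}$ are independent $\mathrm N(\mu,\sigma^2)$. For $n\in\mathcal N_b$, the kernel $K_n$ depends on $F_t$ only through $F_{b,t}$. Model \eqref{eq:sis} has this form. In community models we also write $\kappa(a)$ for the law of $\xi a$, where $a\ge0$ is a scalar.

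\section{The CAL under overdispersion}\label{sec:cal}

\subsection{Filtering recursion and approximate model}

Given environments and observations, put $\pi_{n,0}=p_{0,n}$ and
\begin{equation}\label{eq:filter}
\pi_{n,t|t-1}=\pi_{n,t-1}K_n(F_t),\quad
w_{n,t}=\int G_n(x,y_{n,t})\,\pi_{n,t|t-1}(dx),\quad
\pi_{n,t}(dx)=\frac{G_n(x,y_{n,t})\,\pi_{n,t|t-1}(dx)}{w_{n,t}}.
\end{equation}
Let $\teta_t=N^{-1}\sum_n\int d_n\,d\pi_{n,t}$. The \emph{approximate model} $\QQ$ is the model of Section~\ref{sec:def} with one change: $F_t$ is drawn from $\kappa(\teta_{t-1})$. By Lemma~\ref{lem:ind} below, its likelihood is
\[
\widetilde L(Y_{1:T})=\int\prod_{t=1}^T\Big[\kappa(\teta_{t-1})(dF_t)\prod_{n\in[N]}w_{n,t}\Big].
\]
This is the CAL averaged over the noise. If $\kappa(a)$ is a point mass at $a$, it is the original CAL.

\subsection{Block particle algorithm}

For community models, \citet{CAL} evaluate the integral by Algorithm~\ref{alg}, which we state with multinomial resampling. With $M$ disease states it costs $O(TP(NM^2+B^2))$ operations.

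\begin{algorithm}[ht]
\caption{CAL within a block particle filter, with $P$ particles}\label{alg}
\begin{algorithmic}
\State Set $\pi^p_{n,0}=p_{0,n}$ for all $n\in[N]$ and $p\in[P]$
\For{$t=1,\dots,T$}
\State Compute $\teta^{\,p}_{t-1}$ from $(\pi^p_{n,t-1})_{n\in[N]}$ for each $p$
\For{$b=1,\dots,B$}
\State Draw proposals $F^p_{b,t}\sim\kappa(\teta^{\,p}_{b,t-1})$, independently over $p$
\State Apply \eqref{eq:filter} with $F^p_{b,t}$ to each $n\in\mathcal N_b$, and set $W^p_{b,t}=\prod_{n\in\mathcal N_b}w^p_{n,t}$
\State Draw ancestors $k^1_{b,t},\dots,k^P_{b,t}$ independently, with probabilities proportional to $(W^p_{b,t})_p$
\State Simultaneously for all $p$, replace $(\pi^p_{n,t})_{n\in\mathcal N_b}$ by the filters of particle $k^p_{b,t}$
\EndFor
\EndFor
\State Return $\widehat L=\prod_t\prod_b\big(P^{-1}\sum_pW^p_{b,t}\big)$
\end{algorithmic}
\end{algorithm}

\section{Exactness of the CAL}\label{sec:results}

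\subsection{Assumptions}

Each theorem says which of the following assumptions it uses. Assumption~\ref{a:smooth} bounds the information that one draw of the environment carries about the interaction. Assumption~\ref{a:comm} bounds the coefficients of a community model. Assumption~\ref{a:alg} is needed only for the particle algorithm.

\begin{assumption}\label{a:smooth}
We have $\|d_n\|\le D$ for all $n$, and $H^2(\kappa(a),\kappa(a'))\le\mathcal I\|a-a'\|^2$ for all $a,a'$ in the closed convex hull of the possible values of $\eta_t$.
\end{assumption}

\begin{assumption}\label{a:comm}
The model is a community model with $0<\sigma\le1$, $h_n\le C_0$ and $\sum_{b'}A_{bb'}\le C_0$.
\end{assumption}

\begin{assumption}\label{a:alg}
The state space is $[M]$ and the observation space is finite. For some $c_0>0$ and all $n$ and $b$:
\begin{enumerate}
\item[(i)] $\max_xh_n(x)\ge c_0$ and $\sum_{b'}A_{bb'}\ge c_0$.
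\item[(ii)] $K_n(f)=K_n(f\wedge C_0)$. The entries of $K_n(f)$ are $C_0$-Lipschitz in $f$. All entries of $K_n(f)$ and $p_{0,n}$ are at least $c_0$.
\item[(iii)] There is $v\in[0,1]^M$ such that every entry of $K_n(f)v$ is nondecreasing in $f$, and the first entry has slope at least $c_0$ on $[0,C_0]$.
\item[(iv)] $G_n$ has a right inverse whose entries are bounded by $C_0$ in absolute value.
\end{enumerate}
\end{assumption}

\subsection{Main theorem and outline of the proof}

\begin{theorem}\label{thm:main}
Let $N,T\ge1$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a:smooth},
\[
H^2(\PP,\QQ)\le10\,\mathcal ID^2\,\frac TN .
\]
\item[(b)] Under Assumption~\ref{a:comm},
\begin{equation}\label{eq:b1}
H^2(\PP,\QQ)\le10\sum_{t=0}^{T-1}\sum_{b=1}^B\EE_\QQ\min\Big\{1,\frac{4C_0^2}{\sigma^2\Nmin\,\teta_{b,t}}\Big\},
\end{equation}
and for every $\eta_*>0$,
\begin{equation}\label{eq:b2}
H^2(\PP,\QQ)\le\frac{40\,C_0^4}{\eta_*^2}\,\frac{BT}{\sigma^2\Nmin}+10\sum_{t=0}^{T-1}\sum_{b=1}^B\QQ(\eta_{b,t}<\eta_*).
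\end{equation}
\end{enumerate}
In all cases $\EE_\PP|\widetilde L/L-1|\le2\sqrt2\,H(\PP,\QQ)$.
\end{theorem}

When the right-hand sides vanish, $\log\widetilde L-\log L\to0$ in probability, with no division by $N$. If the bounds hold uniformly in $\theta$, every procedure with loss in $[0,1]$ has the same risk in the two models up to $\sqrt2\sup_\theta H(\PP_\theta,\QQ_\theta)$. The two experiments are then asymptotically equivalent in the sense of Le Cam. Bound \eqref{eq:b1} shows that the relevant size is the number of infectives acting on a community.

\paragraph{Outline.} The proof is short. The two models differ only in the draw of $F_t$. Under $\QQ$ the recursion \eqref{eq:filter} is the exact filter, so $\eta_t-\teta_t$ is an average of conditionally independent centered terms at every time. Its mean square is $O(1/N)$ however unstable the epidemic is. A chain inequality for the Hellinger distance, with expectations under $\QQ$, adds up these errors.

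\subsection{Posterior distributions}

Let $\varpi$ be a prior on $\theta$. Let $\mathcal D(Y)$ be the total variation distance between the posterior laws of $(\theta,F_{1:T},X_{0:T})$ given $Y=Y_{1:T}$ in the exact and the approximate model.

\begin{theorem}\label{thm:post}
\begin{enumerate}
\item[(a)] For every prior,
$\int\EE_{\PP_\theta}\mathcal D(Y)\,\varpi(d\theta)\le2\sqrt2\int H(\PP_\theta,\QQ_\theta)\,\varpi(d\theta)$.
\item[(b)] Suppose that for every $\theta$ we have $\|d_n\|\le D$ and, after a one-to-one change of variable, $\kappa(a)=\mathrm N(g(a),\sigma^2I_B)$ with $g$ Lipschitz of constant $L_g$. Put $\Delta^2=\sup_\theta TL_g^2D^2/(N\sigma^2)$. Fix $\theta^\star$ and $\delta\in(0,1/2]$, and suppose that
\[
\varpi\{\theta:\TV(\PP_\theta,\PP_{\theta^\star})\le\delta\}\ge e^{-J}.
\]
Then, for a universal constant $C$,
\[
\PP_{\theta^\star}\big\{\mathcal D(Y)>C\,(J+\log(2/\delta))\,\Delta\big\}\le2\delta .
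\]
\end{enumerate}
\end{theorem}

Part (b) applies to community models with bounded coefficients and $\epsilon_b$ bounded below, by taking logarithms of $F_{b,t}$. Suppose $\theta$ has fixed dimension, the prior density is bounded below near $\theta^\star$, and $\TV(\PP_\theta,\PP_{\theta^\star})\le(NT/\sigma)^C|\theta-\theta^\star|$. Then $J=O(\log(NT/\sigma))$ for fixed $\delta$. Neither part requires identifiability.

\subsection{Sharpness}

Consider \eqref{eq:sis} with one community of identical individuals. Thus $x_{n,t}\in\{0,1\}$, $\eta_t$ is the prevalence, $F_t=\xi_t\eta_{t-1}$ and $\log\xi_t\sim\mathrm N(0,\sigma^2)$. The infection probability is $p(f)=1-e^{-\beta f-\epsilon}$ with $\beta,\epsilon>0$. The recovery probability is $r>0$, and the initial infection probability is positive. We assume $r+p(1)<1$, which holds when time steps are short. At each step every individual is tested with probability $q\in(0,1)$, independently of its state. The sensitivity and specificity satisfy $q_{Se}+q_{Sp}>1$. Let $\PP^Y$ and $\QQ^Y$ be the laws of the data alone.

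\begin{theorem}\label{thm:sharp}
For each such model there are $\sigma_0,c,C>0$ and $N_0$ such that, for all $N\ge N_0$, $T\ge3$ and $\sigma\in[0,\sigma_0]$,
\[
c\min\Big\{1,\frac T{1+N\sigma^2}\Big\}\le H^2(\PP^Y,\QQ^Y)\le C\min\Big\{1,\frac T{1+N\sigma^2}\Big\},
\qquad
\TV(\PP^Y,\QQ^Y)\ge1-C\,\frac{1+N\sigma^2}T .
\]
In particular, along any sequence in this range, $\widetilde L/L\to1$ in $\PP$-probability if and only if $T=o(N\sigma^2)$.
\end{theorem}

At $\sigma=0$ the original CAL therefore fails to be exact after only three steps. This is compatible with the consistency of its maximizer.

\paragraph{Outline.} In the exact model the future of the epidemic does not depend on who is tested. In the approximate model it does, through $\teta_t$. We build a statistic that is exactly centered under $\PP$ for this reason, and show that under $\QQ$ it drifts by order $1/N$ per step.

\subsection{Computing the exact likelihood}

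\begin{theorem}\label{thm:alg}
Under Assumptions~\ref{a:comm} and~\ref{a:alg} there are $c,C>0$, depending only on $c_0$, $C_0$ and $M$, with the following property. If $Y$ is drawn from the exact model and Algorithm~\ref{alg} is run on $Y$ with the same parameter, then
\[
\EE\Big|\frac{\widehat L}{L}-1\Big|\le C\sqrt{\frac{BT}{\sigma^2\Nmin}}+CT\sqrt B\,\Big(\frac{\sqrt{\Nmax}}P\Big)^{c}.
\]
\end{theorem}

The first term has the order of the bound in Theorem~\ref{thm:main}, so blocking does not worsen that rate. The second is small once $P$ exceeds $\sqrt{\Nmax}$ times a fixed polynomial in $BT$. For fixed $B$, $T$, $\sigma$ and comparable communities, $P/\sqrt N\to\infty$ suffices.

\paragraph{Outline.} Weighting the algorithm by $\widehat L$ gives a probability law in which one hidden particle per community drives the real individuals. The tests determine all past environments to within $N_b^{-1/2}$. Only the newest one is uncertain, and it has about $\sqrt{N_b}$ distinguishable values. With many more particles than this, the hidden particle cannot be told from the others. What remains is the error in the force of infection, which we treat as in Theorem~\ref{thm:main}.

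\section{Examples}\label{sec:examples}

\paragraph{SIS communities.} In \eqref{eq:sis}, let $\epsilon>0$ and suppose Assumption~\ref{a:comm} holds. Suppose also that $1-r_n$, the infectivities of infectives, the row sums of $A$ and the initial infection probabilities are bounded below. Given the past and $F_t$, individuals are independently infective with probability at least $c$. Chebyshev's inequality gives $\QQ(\eta_{b,t}<\eta_*)\le C/\Nmin$ for some $\eta_*>0$. By \eqref{eq:b2},
\begin{equation}\label{eq:sisbound}
H^2(\PP,\QQ)\le C\,\frac{BT}{\sigma^2\Nmin}
\end{equation}
for every observation model. Assumption~\ref{a:alg} holds if, in addition, $F_{b,t}$ is capped at a fixed level, $s_n$ is bounded above and below, $r_n$ and the initial probabilities stay away from $0$ and $1$, and the tests are uniformly informative. Take $v$ to be the indicator of the infective state.

\paragraph{SIR communities.} Keep these lower bounds, replace recovery by removal, and allow $\epsilon=0$. For fixed $T$, the initial infectives who have not yet been removed keep $\eta_{b,t}$ above a positive level, except with probability $C/\Nmin$. So \eqref{eq:sisbound} holds with $C$ depending on $T$. This includes data consisting only of case notifications.

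\paragraph{Dense spatial kernels.} Let $\eta_t$ be a function on a bounded smooth planar region. Suppose the $d_n(x)$ are bounded in the Sobolev space $W^{2,2}$ and bounded below pointwise by a positive background. Let $F_t=\log\eta_t^{-}+\sigma Z_t$, where $\eta_t^-=\eta_{t-1}$ and the $Z_t$ are independent Mat\'ern fields with Cameron--Martin space $W^{2,2}$. The logarithm is Lipschitz on such bounded sets, so Assumption~\ref{a:smooth} holds with $\mathcal I=C/\sigma^2$. No grouping into communities is needed.

\paragraph{Households and richer records.} Theorem~\ref{thm:main} places no condition on $K_n$ or $G_n$. An ``individual'' may be a household with internal transmission, filtered as one unit. Its state may include the age of infection, and its observations may be continuous. These are extensions proposed by \citet{CAL}.

\section{Discussion, limitations and future work}\label{sec:disc}

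Overdispersion is usually introduced to improve fit. Our results give it a computational role too. Once it dominates demographic noise, filtering individuals separately loses almost nothing.

The noise must reach every coordinate of the interaction. Our bounds do not cover a single noise variable shared by communities with different forces of infection. Nor do they cover the foot-and-mouth model of \citet{CAL} as fitted, since its culling interaction carries no noise. They are uninformative when a community is exposed to only a few infectives, as at the start and end of an outbreak.

All guarantees concern data generated by the model. Theorem~\ref{thm:alg} excludes absorbing states, and we have not optimized its exponent. Extending it to SIR models, and treating misspecified data, are natural next steps.

\appendix

\section{Preliminaries}

The first lemma is the conjugacy property of \citet{CAL}, with a random environment.

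\begin{lemma}\label{lem:ind}
Let individuals move and be observed as in Section~\ref{sec:def}. Suppose that $F_t$, and any auxiliary variables, are drawn from kernels that depend only on earlier environments, auxiliary variables and observations. Let $\cG_t^-$ be generated by these variables up to the draw of $F_t$, and $\cG_t$ up to the end of step $t$. Given $\cG_t^-$, the pairs $(x_{n,t},y_{n,t})$ are independent, with $x_{n,t}\sim\pi_{n,t|t-1}$. Given $\cG_t$, the $x_{n,t}$ are independent with laws $\pi_{n,t}$.
\end{lemma}

\begin{proof}
We use induction on $t$. Drawing a variable from a kernel that does not involve the states leaves their conditional law unchanged. The transition and emission kernels act on each individual separately, so they preserve independence. Conditioning independent pairs on their second coordinates also preserves independence, and gives \eqref{eq:filter}.
\end{proof}

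Inequalities like the next one are known \citep{JS,Jayram}. We include a proof.

\begin{lemma}\label{lem:chain}
Let $\mu$ and $\nu$ be laws of a finite random sequence of length $T$. Let $H_t^2$ be the squared Hellinger distance between their kernels for term $t$ given the earlier terms. Then $H^2(\mu,\nu)\le10\,\EE_\nu\sum_tH_t^2$.
\end{lemma}

\begin{proof}
Work under $\nu$ and put $a=\EE\sum_tH_t^2$. Let $p_t$ and $q_t$ be the densities of the kernels of $\mu$ and $\nu$ with respect to their sum, and let $V_t=\prod_{s\le t}\sqrt{p_s/q_s}$. Then $V_t^2$ is a supermartingale, $\EE[V_t\mid\text{past}]=V_{t-1}(1-H_t^2)$, and $\EE V_T=1-H^2(\mu,\nu)$.

Let $\tau$ be the first $t$ with $V_t>2$, or $T$ if there is none. Then
\[
1-\EE V_\tau=\EE\sum_{t\le\tau}V_{t-1}H_t^2\le2a,\qquad \EE(V_\tau-1)^2\le2(1-\EE V_\tau)\le4a .
\]
We have $V_T\ge V_\tau1\{V_\tau\le2\}$, and $u\le2(u-1)^2$ for $u\ge2$. Hence
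\[
1-\EE V_T\le1-\EE V_\tau+\EE[V_\tau;V_\tau>2]\le2a+8a.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:noise}
For log-normal noise with $0<\sigma\le1$, and for $a>0$ and $a'\ge0$,
\[
H^2(\kappa(a),\kappa(a'))\le\frac{4(a-a')^2}{\sigma^2a^2}.
\]
\end{lemma}

\begin{proof}
Put $u=a'/a$. If $u<1/2$, the right side exceeds one. Otherwise $|\log u|\le2|u-1|$, and the left side equals $1-\exp\{-(\log u)^2/(8\sigma^2)\}$.
\end{proof}

\begin{lemma}[Soft covering]\label{lem:cover}
Let $\mu_1,\dots,\mu_P$ be independent random probability measures on a finite set, with average $\widehat\mu$. For any fixed probability measure $m$ and any $\gamma>0$,
\[
\EE\,\TV(\widehat\mu,\EE\widehat\mu)\le\frac1P\sum_p\EE\,\mu_p\{x:\mu_p(x)>\gamma m(x)\}+\frac12\sqrt{\frac\gamma P}.
\]
\end{lemma}

\begin{proof}
Split $\mu_p(x)$ according to whether it exceeds $\gamma m(x)$. The large parts contribute at most the first term. The average of the small parts has variance at most $\gamma m(x)\EE\widehat\mu(x)/P$ at $x$. By Cauchy--Schwarz, these standard deviations sum over $x$ to at most $\sqrt{\gamma/P}$.
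\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:post}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The kernels of $\PP$ and $\QQ$ agree except for the draws of $F_t$. Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:master}
H^2(\PP,\QQ)\le10\sum_{t=0}^{T-1}\EE_\QQ H^2\big(\kappa(\eta_t),\kappa(\teta_t)\big).
\end{equation}
By Lemma~\ref{lem:ind}, under $\QQ$ and given $\cG_t$, the variables $d_n(x_{n,t})$ are independent and $\eta_t$ has mean $\teta_t$. So $\EE_\QQ\|\eta_t-\teta_t\|^2\le D^2/N$, which proves (a).

For (b), use subadditivity of $H^2$ over communities in \eqref{eq:master}. Conditional independence gives
\[
\Var_\QQ(\eta_{b,t}\mid\cG_t)=\sum_{b'}\frac{A_{bb'}^2}{N_{b'}^2}\sum_{n\in\mathcal N_{b'}}\Var_{\pi_{n,t}}(h_n)\le\frac{\min\{C_0^2\,\teta_{b,t},\,C_0^4\}}{\Nmin}.
\]
Lemma~\ref{lem:noise} with $a=\teta_{b,t}$, together with $H^2\le1$, gives \eqref{eq:b1}. The same lemma with $a=\eta_{b,t}$, applied on the event $\{\eta_{b,t}\ge\eta_*\}$, gives \eqref{eq:b2}. Finally, $\EE_\PP|\widetilde L/L-1|\le2\,\TV(\PP^Y,\QQ^Y)\le2\sqrt2H(\PP,\QQ)$.
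\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
(a) Let $\bar\PP$ and $\bar\QQ$ be the joint laws of $(\theta,F,X,Y)$ with $\theta\sim\varpi$. The left side is the distance from $\bar\PP$ to the law that has the $Y$-marginal of $\bar\PP$ and the posterior of $\bar\QQ$. By the triangle inequality this is at most $2\,\TV(\bar\PP,\bar\QQ)$.

(b) Work under $\bar\QQ$. Put $u_t=(g(\eta_{t-1})-g(\teta_{t-1}))/\sigma$ and $U=\sum_t|u_t|^2$. Let $\zeta_t$ be the standard Gaussian vector used to draw $F_t$. Then
\[
\Lambda=\frac{d\bar\PP}{d\bar\QQ}=e^{S-U/2},\qquad S=\sum_tu_t\cdot\zeta_t .
\]
Hoeffding's inequality in Hilbert space \citep{Pinelis} says that a sum of $N$ independent centered vectors of norm at most $2D$ has norm above $x$ with probability at most $2e^{-x^2/(8ND^2)}$. With Lemma~\ref{lem:ind} this gives $\EE\exp\{T|u_t|^2/(C\Delta^2)\}\le2$. Jensen's inequality over $t$ gives $\EE\exp\{U/(C\Delta^2)\}\le2$.

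Let $a=c/\Delta$ with $c$ small, and let $k=2(J+\log(2/\delta))\ge2$. If $k>a/2$ the claim is trivial for large $C$, because $\mathcal D\le1$. Assume therefore that $k\le a/2$. For $|\lambda|\le a$, Cauchy--Schwarz gives
\[
\EE\Lambda^\lambda\le\big(\EE e^{2\lambda S-2\lambda^2U}\big)^{1/2}\big(\EE e^{(2\lambda^2+|\lambda|)U}\big)^{1/2}\le\sqrt2,
\]
since the first factor equals one. Thus $\EE e^{a|\log\Lambda|}\le3$, and
\[
\|\Lambda-1\|_k\le\|\log\Lambda\|_{2k}\,\|e^{|\log\Lambda|}\|_{2k}\le C'k/a .
\]
The exact posterior is the approximate posterior reweighted by $\Lambda$. Hence $\mathcal D(Y)\le\EE[\,|\Lambda-1|\mid Y]$. By Markov's inequality, the event $E=\{\mathcal D(Y)>eC'k/a\}$ satisfies $\bar\QQ(E)\le e^{-k}$. Then $\bar\PP(E)\le\|\Lambda\|_2\,e^{-k/2}\le2e^{-k/2}$. The prior mass condition gives $\bar\PP(E)\ge e^{-J}(\PP_{\theta^\star}(E)-\delta)$. Therefore $\PP_{\theta^\star}(E)\le\delta+2e^{J-k/2}=2\delta$.
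\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

The upper bound is \eqref{eq:sisbound} with $B=1$ when $N\sigma^2\ge1$, and is trivial otherwise. We prove the lower bounds.

\paragraph{The statistic.} Let $\tau_{n,t}$ indicate that $n$ is tested at time $t$, and put
\[
z_{n,t}=\frac{\tau_{n,t}\,\big(1\{\text{the test is positive}\}-1+q_{Sp}\big)}{q\,(q_{Se}+q_{Sp}-1)} .
\]
This is bounded and has conditional mean $x_{n,t}$. Bars denote averages over $n$, so that $\eta_t=\bar x_t$. Let $\Phi(u)=(1-r)u+(1-u)p(u)$ on $[0,1]$, extended continuously by constants. For $t=3k+2$ with $0\le k<K=\lfloor T/3\rfloor$, define
\[
\ell_t=\Phi(\Phi(\bar z_{t-1})),\qquad R_t=\bar z_{t+1}-\ell_t,\qquad D_t=\frac1N\sum_n(\tau_{n,t}-q)\,z_{n,t+1},\qquad S=\sum_{k<K}R_{3k+2}D_{3k+2}.
\]

Fix $k$. Under $\PP$ we condition on all variables up to time $3k$. Under $\QQ$ we condition on $\cG_{3k}$. Write $\EE_k$ for this conditional expectation. In this appendix $O(\cdot)$ is a bound in each fixed conditional $L^j$ norm, uniform in $k$, $N$ and $\sigma\le1$. Put $\varsigma=\sigma+N^{-1/2}$.

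\paragraph{Size of the terms.} Under $\QQ$, Lemma~\ref{lem:ind} gives $\teta_s-\bar x_s=O(N^{-1/2})$ for $s\ge3k$. Under both laws, Hoeffding's inequality and $\xi_s-1=O(\sigma)$ then give, for $s>3k$,
\[
\bar z_s-\bar x_s=O(N^{-1/2}),\qquad \bar x_s-\Phi(\bar x_{s-1})=O(\varsigma).
\]
Hence $R_t=O(\varsigma)$ and $\Phi(\bar x_t)-\ell_t=O(\varsigma)$. Set
\[
\alpha_0=\frac1N\sum_n(\tau_{n,t}-q),\qquad\alpha_1=\frac1N\sum_n(\tau_{n,t}-q)\,x_{n,t}.
\]
Both are $O(N^{-1/2})$. Given all variables up to time $t$, and given that the infection probability at step $t+1$ is $\varrho$, the $z_{n,t+1}$ are independent. The means of $\bar z_{t+1}$ and $D_t$ are then
\[
m(\varrho)=(1-r)\bar x_t+(1-\bar x_t)\varrho,\qquad d(\varrho)=\varrho\alpha_0+(1-r-\varrho)\alpha_1 .
\]
So $D_t=O(N^{-1/2})$, and under both laws
\begin{equation}\label{eq:var}
\EE_k(R_tD_t)^2\le C\varsigma^2/N .
\end{equation}

\paragraph{Mean under the exact model.} Under $\PP$, the indicators $(\tau_{n,t})_n$ are independent of the collection formed by the past up to $3k$, $Y_{t-1}$ and $Y_{t+1}$. Thus $\EE_kR_tD_t=0$.

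\paragraph{Mean under the approximate model.} With the conditioning used to define $m$ and $d$, the mean of $R_tD_t$ is
\[
\psi(\varrho)=(m(\varrho)-\ell_t)\,d(\varrho)+\frac1{N^2}\sum_n(\tau_{n,t}-q)\,\Var(z_{n,t+1}\mid x_{n,t},\varrho).
\]
The variances are Lipschitz in $\varrho$. Let $\widetilde\varrho=p(\xi_{t+1}\teta_t)$ and $\varrho^\circ=p(\xi_{t+1}\bar x_t)$. Under $\QQ$ we have $\EE_kR_tD_t=\EE_k\psi(\widetilde\varrho)$. Also $\EE_k\psi(\varrho^\circ)=0$, because $\psi(\varrho^\circ)$ is linear in the variables $\tau_{n,t}-q$, with coefficients independent of them.

Let $u=N^{-1}\sum_n\pi_{n,t|t-1}$, where we identify a law on $\{0,1\}$ with its mean. Then $\bar x_t-u=O(N^{-1/2})$, and
\[
\widetilde\varrho-\varrho^\circ=p'(u)(\teta_t-\bar x_t)+O(\varsigma N^{-1/2}),\qquad
\varrho^\circ-p(u)=O(\varsigma),\qquad m(\varrho^\circ)-\ell_t=O(\varsigma).
\]
The functions $m$ and $d$ are affine, with slopes $1-\bar x_t$ and $\alpha_0-\alpha_1=O(N^{-1/2})$. Expanding $\psi$ therefore gives
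\begin{equation}\label{eq:expand}
\psi(\widetilde\varrho)-\psi(\varrho^\circ)=p'(u)(1-u)\,(\teta_t-\bar x_t)\,\big[p(u)\alpha_0+(1-r-p(u))\alpha_1\big]+O(\varsigma/N).
\end{equation}

Now condition on $\cG_t^-$. Individuals are independent and each $\pi_{n,t}-x_{n,t}$ is centered, so only diagonal terms contribute to the mean of the leading term. Drop the indices $n$ and $t$. Since $\tau$ is observed and $\pi$ is the posterior mean of $x$,
\[
\EE[(\pi-x)(\tau-q)]=0,\qquad
\EE[(\pi-x)(\tau-q)x]=-\EE[(\tau-q)\pi(1-\pi)]=q(1-q)\Var(\pi\mid\tau=1).
\]
The last step uses that $\pi=\pi_{n,t|t-1}$ when $\tau=0$, and that $\pi$ has this same mean when $\tau=1$.

As $1-r-p(u)\ge1-r-p(1)>0$, the leading term of \eqref{eq:expand} has nonnegative mean given $\cG_t^-$. The event $\{\xi_t\le1\}$ has conditional probability at least $1/2$. On it, every $\pi_{n,t|t-1}$ lies in $[p(0),1-r]$. Then $1-u\ge r$, and $\Var(\pi\mid\tau=1)\ge c$ because the test is informative. For $\sigma\le\sigma_0$ and $N\ge N_0$ the remainder in \eqref{eq:expand} is absorbed, and we obtain
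\begin{equation}\label{eq:drift}
c/N\le\EE_kR_tD_t\le C/N\qquad\text{under }\QQ .
\end{equation}

\paragraph{Conclusion.} Subtracting the conditional means turns $S$ into a martingale. By \eqref{eq:var} and \eqref{eq:drift},
\[
\EE_\PP S=0,\quad\EE_\PP S^2\le\frac{CK\varsigma^2}N,\quad\EE_\QQ S\ge\frac{cK}N,\quad\EE_\QQ S^2\le\frac{CK\varsigma^2}N+\frac{CK^2}{N^2}.
\]
The statistic $S$ is a function of the data. Cauchy--Schwarz gives
\[
(\EE_\QQ S-\EE_\PP S)^2\le4H^2(\PP^Y,\QQ^Y)\,(\EE_\PP S^2+\EE_\QQ S^2).
\]
Hence $H^2\ge cK/(N\varsigma^2+K)$. This is the first lower bound, since $N\varsigma^2\le2(1+N\sigma^2)$.

Under $\QQ$, $S$ is at least $cK/N$ plus a centered martingale of variance at most $CK\varsigma^2/N$. By Chebyshev's inequality, the test $\{S>cK/(2N)\}$ has both error probabilities at most $CN\varsigma^2/K$. This is the second lower bound.

The last assertion follows because $\TV(\PP^Y,\QQ^Y)=\EE_\PP(1-\widetilde L/L)_+$ and $H^2\le\TV$, together with the final inequality of Theorem~\ref{thm:main}. \qed

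\section{Proof of Theorem~\ref{thm:alg}}

The left side is at most $2$, so we may assume $P\ge\sqrt{\Nmax}$. Let $Z_t$ consist of $Y_{1:t}$ and all proposals and ancestors up to step $t$. Let $X_{b,t}$ and $Y_{b,t}$ be the states and observations in community $b$. For particle $p$, consider the products over $n\in\mathcal N_b$ of its individual filters. We write $\Pi^p_{b,t|t-1}$ for this product after prediction, $\check\Pi^p_{b,t}$ after correction, and $\Pi^p_{b,t}$ after resampling.

\subsection{The weighted law and the hidden particle}

Let $\mathbb A$ be the law of $Z_T$ when the algorithm is run on data from $\PP$. Let $\bS$ be the measure obtained from it by replacing the factor $L(Y)$ with $\widehat L$. For each $b$ and $t$, the factor $P^{-1}\sum_pW^p_{b,t}$ sums to one over $Y_{b,t}$. So $\bS$ is a probability law: at each step one draws the proposals, then $Y_{b,t}$ from this mixture, then the ancestors. We have
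\begin{equation}\label{eq:AS}
\EE|\widehat L/L-1|\le2\,\TV(\mathbb A,\bS).
\end{equation}

Extend the law of $Z_t$ under $\bS$ as follows. Draw independent uniform indices $J_b\in[P]$, and then draw $X_{b,t}\sim\Pi^{J_b}_{b,t}$ independently over $b$. Let $\bS_t$ be the resulting law of $(Z_t,X_t)$.

The triple $(Z_t,J,X_t)$ can also be generated by the following \emph{spine process}. Draw independent uniform indices $j_{b,1},\dots,j_{b,t+1}$ for each $b$, and draw $X_0$ from the initial law. At each step $s\le t$:
\begin{itemize}
\item draw the proposals as in the algorithm;
\item move the individuals of community $b$ with the environment $F^{j_{b,s}}_{b,s}$, and generate $Y_s$ from their states;
\item resample as in the algorithm, except that particle $j_{b,s+1}$ is given the ancestor $j_{b,s}$.
\end{itemize}
Finally set $J_b=j_{b,t+1}$.

To see that the two constructions agree, apply Lemma~\ref{lem:ind} to the spine process. Given the earlier variables other than the states, $Y_{b,s}$ has probability $W^{j_{b,s}}_{b,s}$. Given $Z_t$ and the indices, the $X_{b,t}$ are independent with laws $\Pi^{J_b}_{b,t}$. In the first construction, define $j_{b,s}$ by tracing the ancestry of $J_b$. The two densities of $(Z_t,J)$ then coincide because, for each $b$ and $s$,
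\[
\Big(\frac1P\sum_pW^p_{b,s}\Big)\frac{W^{j_{b,s}}_{b,s}}{\sum_pW^p_{b,s}}=\frac1PW^{j_{b,s}}_{b,s}.
\]

\subsection{Estimates for the spine process}

Let $\varphi_{n,s}\in\mathbb R^M$ be row $y_{n,s}$ of the right inverse of $G_n$, and let $\varphi_{n,0}=p_{0,n}$. Let $e_x$ be the unit vector of state $x$. For $s\ge1$, the vectors $\varphi_{n,s}-e_{x_{n,s}}$ are bounded, and are independent and centered given $X_s$. For $s=0$ they are independent and centered unconditionally.

\begin{lemma}\label{lem:force}
In the spine process, $\EE\,H^2\big(\kappa(\eta_{b,t}),\kappa(\teta^{\,J_b}_{b,t})\big)\le C/(\sigma^2\Nmin)$ for all $b$ and $t\ge0$.
\end{lemma}

\begin{proof}
Put $\hat h_{b'}=N_{b'}^{-1}\sum_{n\in\mathcal N_{b'}}\varphi_{n,t}^\top h_n$, which is a function of $Y_t$. Then $\|\bar h_{b',t}-\hat h_{b'}\|_2\le C/\sqrt{\Nmin}$. Let $h^p_{b'}$ be the mean of $\bar h_{b',t}$ under $\Pi^p_{b',t}$. The difference $h^{J_{b'}}_{b'}-\hat h_{b'}$ is a conditional expectation of $\bar h_{b',t}-\hat h_{b'}$, so it obeys the same bound. Both $J_b$ and $J_{b'}$ are uniform given $Z_t$, so $h^{J_b}_{b'}-\hat h_{b'}$ obeys it too. Minkowski's inequality and the bound on the row sums of $A$ give $\|\eta_{b,t}-\teta^{\,J_b}_{b,t}\|_2\le C/\sqrt{\Nmin}$.

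By Assumption~\ref{a:alg}(i)--(ii) and Chebyshev's inequality, $\eta_{b,t}\ge c_0^3/2$ except with probability $C/\Nmin$. Now apply Lemma~\ref{lem:noise} with $a=\eta_{b,t}$.
\end{proof}

\begin{lemma}\label{lem:info}
For each $b$ and $t\ge1$ there are probability measures $m$ and $m'$ on $[M]^{\mathcal N_b}$, depending only on $Y_{1:t-1}$ and on $Y_{1:t}$ respectively, with the following property. In the spine process, for $u\ge1$ and $j=j_{b,t}$, each of the events
\[
\big\{\Pi^j_{b,t|t-1}(X_{b,t})>2u\sqrt{N_b}\,m(X_{b,t})\big\},\qquad
\big\{\check\Pi^j_{b,t}(X_{b,t})>u\,m'(X_{b,t})\big\}
\]
has probability at most $Cu^{-c}$.
\end{lemma}

\begin{proof}
Let $a_s=F^{j_{b,s}}_{b,s}\wedge C_0$. Sums and products over $n$ run over $\mathcal N_b$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

\emph{Estimating the environment.} Let $\hat a_s$ be the smallest minimizer over $[0,C_0]$ of $|\Psi_s|$, where
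\[
\Psi_s(a)=\frac1{N_b}\sum_n\big[\varphi_{n,s}^\top v-\varphi_{n,s-1}^\top K_n(a)v\big]
=\frac1{N_b}\sum_ne_{x_{n,s-1}}^\top\big[K_n(a_s)-K_n(a)\big]v+\mathcal E_s(a).
\]
The error $\mathcal E_s(a)$ is the average over $n$ of
\[
(\varphi_{n,s}-e_{x_{n,s}})^\top v+\big[e_{x_{n,s}}^\top v-e_{x_{n,s-1}}^\top K_n(a_s)v\big]-(\varphi_{n,s-1}-e_{x_{n,s-1}})^\top K_n(a)v .
\]
Each of the three parts gives an average of bounded variables that are independent and centered under a suitable conditioning. The same holds for $\mathcal E_s'(a)$ at almost every $a$. Since $\sup_a|\mathcal E_s(a)|\le|\mathcal E_s(0)|+\int_0^{C_0}|\mathcal E_s'(a)|\,da$, Hoeffding's inequality gives $\|\sup_a|\mathcal E_s(a)|\,\|_{\psi_2}\le C/\sqrt{N_b}$.

Except with probability $e^{-cN_b}$, a fraction at least $c_0/2$ of the community is in state $1$ at time $s-1$. On that event, Assumption~\ref{a:alg}(iii) and $|\Psi_s(\hat a_s)|\le|\Psi_s(a_s)|$ give $(c_0^2/2)|\hat a_s-a_s|\le2\sup_a|\mathcal E_s(a)|$. Off that event $|\hat a_s-a_s|\le C_0$. Therefore
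\begin{equation}\label{eq:ahat}
\|\hat a_s-a_s\|_{\psi_2}\le C/\sqrt{N_b}.
\end{equation}

\emph{Stability of the individual filters.} For probability vectors with a common support, Hilbert's projective distance is $\max\log(\pi/\pi')-\min\log(\pi/\pi')$. It dominates $\max|\log(\pi/\pi')|$. A stochastic matrix with entries at least $c_0$ contracts it by a factor $\rho=\rho(c_0)<1$ \citep{Birkhoff}. The correction step does not increase it. Replacing $K_n(a)$ by $K_n(a')$ adds at most $C|a-a'|$.

Let $\pi_n$ and $\pi_n'$ be the filters at time $t$, both before or both after correction, for the same observations and two paths $a_{1:t}$ and $a'_{1:t}$ in $[0,C_0]$. Then
\[
\max|\log(\pi_n/\pi_n')|\le C\delta,\qquad\delta=\sum_{s\le t}\rho^{t-s}|a_s-a_s'| .
\]
Since $\delta$ is bounded,
\begin{equation}\label{eq:chi}
\prod_n\sum_x\frac{\pi_n(x)^2}{\pi_n'(x)}=\prod_n\Big(1+\sum_x\pi_n'(x)\Big(\frac{\pi_n(x)}{\pi_n'(x)}-1\Big)^2\Big)\le e^{CN_b\delta^2}.
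\end{equation}

\emph{The two measures.} Let $m'$ be the product of the corrected filters for the path $\hat a_{1:t}$. By \eqref{eq:ahat}, $\|\sqrt{N_b}\,\delta\|_{\psi_2}\le C$. Given $\cG_t$, the vector $X_{b,t}$ has law $\check\Pi^j_{b,t}$. So \eqref{eq:chi} bounds the conditional mean of $\check\Pi^j_{b,t}(X_{b,t})/m'(X_{b,t})$. By Markov's inequality, the second event has probability at most
\[
u^{-1/2}+\Pr\big(CN_b\delta^2>\tfrac12\log u\big)\le Cu^{-c}.
\]

Let $m$ be the average of the products of predicted filters for the paths $(\hat a_{1:t-1},a)$, where $a$ runs over the midpoints of $\lceil\sqrt{N_b}\rceil$ equal subintervals of $[0,C_0]$. Then $2\sqrt{N_b}\,m$ dominates the component whose last coordinate is nearest to $a_t$. For that component again $\|\sqrt{N_b}\,\delta\|_{\psi_2}\le C$. The same argument, given $\cG_t^-$, bounds the first event.
\end{proof}

\subsection{Removing the hidden particle}

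Define a Markov kernel $\mathcal T_t$ from $(Z_{t-1},X_{t-1})$ to $(Z_t,X_t)$ as follows, independently over $b$:
\begin{itemize}
\item choose $J_b=p$ with probability proportional to $\Pi^p_{b,t-1}(X_{b,t-1})$;
\item move the individuals of community $b$ with a \emph{fresh} environment drawn from $\kappa(\teta^{\,J_b}_{b,t-1})$, and generate $Y_{b,t}$;
\item run step $t$ of Algorithm~\ref{alg} on these observations, without modification.
\end{itemize}
The first choice is well defined, since by Assumption~\ref{a:alg}(ii) every filter charges every state compatible with the last observation. If $(Z_{t-1},X_{t-1})\sim\bS_{t-1}$, Bayes' formula shows that $(Z_{t-1},J,X_{t-1})$ has the law of the spine process.

\begin{lemma}\label{lem:step}
We have $\TV(\bS_{t-1}\mathcal T_t,\bS_t)\le\varepsilon$, where $\varepsilon=CB(\sqrt{\Nmax}/P)^c$.
\end{lemma}

\begin{proof}
The two laws agree on $Z_{t-1}$. Given $Z_{t-1}$, communities are independent under both. It is enough to compare the laws for one community, average over $Z_{t-1}$, and sum over $b$. We pass from $\bS_{t-1}\mathcal T_t$ to $\bS_t$ in two changes.

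Let $\widehat\mu=P^{-1}\sum_p\Pi^p_{b,t|t-1}$. Given $Z_{t-1}$, this is an average of independent random measures. Under $\bS_{t-1}\mathcal T_t$, the vector $X_{b,t}$ is independent of the new proposals and has law $\EE[\widehat\mu\mid Z_{t-1}]$. The first change is to draw it from $\widehat\mu$ instead, keeping the kernels for the observations and ancestors. This costs $\EE\,\TV(\widehat\mu,\EE[\widehat\mu\mid Z_{t-1}])$.

After this change, $Z_t$ has its law under $\bS$. Given the proposals and $Y_{1:t}$, the vector $X_{b,t}$ is independent of the new ancestors and has law
\[
\frac{\sum_pW^p_{b,t}\check\Pi^p_{b,t}}{\sum_pW^p_{b,t}}.
\]
This is the conditional mean of $P^{-1}\sum_p\Pi^p_{b,t}$, another average of independent random measures. The second change is to draw $X_{b,t}$ from this average. The result is $\bS_t$.

Bound the cost of each change by Lemma~\ref{lem:cover}, using the measures $m$ and $m'$ of Lemma~\ref{lem:info}. After averaging, the first term in Lemma~\ref{lem:cover} is the probability of the corresponding event in Lemma~\ref{lem:info}. Each change therefore costs at most $Cu^{-c}+(u\sqrt{\Nmax}/P)^{1/2}$. Take $u=(P/\sqrt{\Nmax})^{1/2}$.
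\end{proof}

\subsection{Conclusion}

Let $\mathbb T$ be the law of the chain that starts from the initial law of $X_0$ and moves by $\mathcal T_1,\dots,\mathcal T_T$. By Lemma~\ref{lem:step} and induction, the law of $(Z_t,X_t)$ under $\mathbb T$ is within $t\varepsilon$ of $\bS_t$ in total variation.

Now modify $\mathcal T_t$ by drawing the fresh environment from $\kappa(\eta_{b,t-1})$. The states and data then follow the exact model, so $Z_T$ has law $\mathbb A$. Compare the two chains by Lemma~\ref{lem:chain}, with expectations under $\mathbb T$. They differ only in the fresh environments.

The conditional squared Hellinger distance at step $t$, averaged over $J$, is a function of $(Z_{t-1},X_{t-1})$ with values in $[0,1]$. By Lemma~\ref{lem:force}, its mean under $\bS_{t-1}$ is at most $CB/(\sigma^2\Nmin)$. Its mean under $\mathbb T$ exceeds this by at most $T\varepsilon$. Hence
\[
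\TV(\mathbb A,\bS)\le T\varepsilon+C\Big(\frac{BT}{\sigma^2\Nmin}+T^2\varepsilon\Big)^{1/2}.
\]
If $\varepsilon>1$ the theorem is trivial. Otherwise $\varepsilon\le\sqrt\varepsilon$, and \eqref{eq:AS} gives the result after halving $c$. \qed

\end{document}
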